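\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\EQUAL}{\mathrm{EQUAL}}
\newcommand{\MIX}{\mathrm{MIX}}

\title{ETH-Tight Approximation Schemes for Bottleneck Target Tracking\\
with Cameras on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
In target tracking, a network of cameras has to locate a number of objects in
the plane. One camera reports only a direction, so every target needs a pair of
cameras, and the accuracy of the result depends on the shape of the triangle
that the three form. Deciding which pair watches which target is the
\textit{Focus of Attention} problem (FoA) of Isler et al.\ \cite{ikst05}. We
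study it for cameras on a line, as in \cite{ikst05,gmsvw08,gkkv09}.

Two measures of accuracy are standard. The \textit{aspect ratio} is the distance
from the target to the camera line divided by the distance between its two
cameras, and should be small. The \textit{tracking angle} is the angle that the
two cameras subtend at the target. When the targets are far enough away that all
such angles are acute, it should be large.

The known approximation schemes optimize the sum of these measures. A good sum
can hide a target that is tracked very badly, and in this paper we determine the
running time needed to protect every target. The problems are the following.\\
INPUT: $2n$ cameras at distinct points of a line $l$, and $n$ targets in the
plane, not on $l$.\\
FEASIBLE SOLUTION: A partition of the cameras into $n$ pairs, one for each
target.\\
MEASURE: (1) The largest aspect ratio, or (2) the smallest tracking angle.\\
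GOAL: Minimize (1), the MINMAXRATIO problem, or maximize (2), the MAXMINANGLE
problem.

\paragraph{Related Work.}
Isler et al.\ \cite{ikst05} give a $2$-approximation for MINMAXRATIO. Gfeller et
al.\ \cite{gmsvw08} give a $2$-approximation for MAXMINANGLE when all tracking
angles are acute. We know of no better published polynomial-time guarantee for
either problem with arbitrarily spaced cameras.

Both papers also approximate the sum of their measure within a factor of $2$,
and give a PTAS for the sum when the cameras are equally spaced. Gibson, Kanade,
Krohn and Varadarajan \cite{gkkv09} allow arbitrary spacing and obtain
quasi-polynomial time approximation schemes for the two sums. Goossens et al.\
\cite{gpsw16} later proved that minimizing the sum of aspect ratios is strongly
NP-hard and has a PTAS.

Two features of \cite{gkkv09} lead to our question. First, the analysis of the
aspect ratio there goes target by target, and keeps each baseline within a
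factor $1-O(\eps)$ of its length in the optimum. It is natural to ask how
cheaply a guarantee for each target can be had. Second, the main obstacle there
is that the baselines have many different scales, an obstacle that the authors
note is absent when all distances between cameras are polynomially related. We
show that, for a guarantee of this kind, the scales are a source of
computational hardness.

\paragraph{Our Contribution and Techniques.}
Write $|I|$ for the length of the input and ETH for the Exponential Time
Hypothesis. We prove the following for both MINMAXRATIO and MAXMINANGLE. The
lower bounds hold even when all tracking angles are acute.
\begin{itemize}
\item Under ETH, relative error $\eps$ requires time $|I|^{\Omega(1/\eps)}$, for
every sufficiently small fixed $\eps$. This holds for integer coordinates of
size $n^{O(\log\log n)}$.
\item Under ETH, restricting the coordinates to integers of size at most $n^2$
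saves at most a factor $O(\log\log n)$ in this exponent, even if an extra factor
$2^{2^{o(1/\eps)}}|I|^{O(1)}$ is allowed in the running time.
\item Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no EPTAS, that is, no scheme
with running time $f(\eps)|I|^{O(1)}$.
\item There is a PTAS with running time $n^{O(1/\eps)}|I|^{O(1)}$. It needs no
assumption on the angles.
\end{itemize}
Thus the factor $2$ improves to $1+\eps$, and under ETH the best exponent is
$\Theta(1/\eps)$. The precise statements are Theorems \ref{thm:lower} and
\ref{thm:upper}. The lower bounds concern the bottleneck objectives, and make no
claim about the two sums.

The lower bounds use scale as time. The cameras at distance about $2^s$ from the
center, in suitable units, hold the contents of $K$ counters at step $s$ of a
computation, and the targets pass these contents from one scale to the next. The
main point is that a relative accuracy of $\Theta(1/K)$ forces every step to be
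carried out exactly, however large the counters and however long the computation.

Several of our tools are known. Tying the accuracy of a scheme to the parameter
of a hard problem is the method of \cite{ct97,m07}. Hardness from integer flows
that are forced to agree goes back to Sahni \cite{s74}. Repeated doubling, and
the packing of many bits into few integers, are used in lower bounds for integer
programs of small width \cite{klo18,fprs16,blppr25}. What is new is a
realization of such computations by approximate sums of two numbers, at the
optimal accuracy.

The algorithm is a dynamic program over scales, in the spirit of Hochbaum and
Shmoys \cite{hs88}. From \cite{gkkv09} we take the idea that a target which is
very sensitive to one of its cameras hardly depends on the other. The geometric
lemma of \cite{gkkv09} leads to $1/\eps^2$ buckets per scale, which is too many
for us. We prove a sharper estimate, which shows that $O(1/\eps)$ unevenly
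spaced positions per target are enough.

\paragraph{Organization of the paper.}
Section \ref{sec:prelims} fixes notation and outlines the proofs. Section
\ref{sec:encode} contains the main construction, and Section \ref{sec:lower}
derives the lower bounds from it. Section \ref{sec:upper} gives the algorithm.
Two estimates that it uses are proved in the appendices.

\section{Preliminaries and Notation}
\label{sec:prelims}
Coordinates are rational, $n\ge 4$, and $l$ is the horizontal axis. By
reflection we may assume that every target $t$ is at a height $Z_t>0$. We put
the origin $M$ strictly between the two middle cameras, so that there are $n$
\textit{left} and $n$ \textit{right} cameras. The \textit{baseline} of a pair is
the segment between its cameras.

As observed in \cite{ikst05,gmsvw08}, it is enough to pair left cameras with
right cameras. If some target has two left cameras, then another has two right
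cameras. Let these be $c_1<c_2$ and $c_3<c_4$. Giving the two targets the pairs
$(c_1,c_3)$ and $(c_2,c_4)$ replaces each baseline by one that contains it. So
any solution can be converted, in polynomial time and without harm to any target,
into one where every target has one camera on each side. We call such a solution
an \textit{assignment}.

The \textit{quality} $q_t(x,y)$ of cameras at $-x\le 0$ and $y\ge 0$ for target
$t$ is the tracking angle in MAXMINANGLE, and the reciprocal $(x+y)/Z_t$ of the
aspect ratio in MINMAXRATIO. Both problems ask to maximize the smallest quality.
We denote the optimum by $\OPT$, and a \textit{$(1-\eps)$-approximation} is an
assignment in which all qualities are at least $(1-\eps)\OPT$. Cutting the
baseline at $M$ gives
\[ q_t(x,y)=\alpha_t(x)+\beta_t(y), \]
where $\alpha_t$ and $\beta_t$ are smooth, strictly increasing, and zero at $0$.
Let $A_t$ and $B_t$ be their limits at infinity. For angles $A_t+B_t=\pi$, and
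for ratios both limits are infinite.

We use ETH in the following form, which is equivalent to the usual one by
\cite{ipz01}: there is a $\delta>0$ such that no deterministic algorithm decides
3SAT on formulas with $m$ clauses in time $O(2^{\delta m})$. We also use the
$\mathrm{W}[1]$-completeness of $k$-Clique \cite{df95}. We write $\log$ for
$\log_2$.

The reduction has two parts. We first show that cameras can simulate a simple
device that moves tokens among $K$ piles. We then show that such a device can
test a formula with $m$ clauses using $O(k)$ piles and about $2^{3m/k}$ tokens.
The result is an instance with $\eps=\Theta(1/k)$ and $n=2^{\Theta(m/k)}$. In
the other direction, the algorithm sweeps the scales while remembering only
$O(1/\eps)$ counters.

\section{Encoding Counters with Cameras}
\label{sec:encode}
A \textit{token circuit} has $K$ piles in a row, numbered $1,\ldots,K$, a total
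of $U\ge1$ tokens, and $L\ge 1$ steps, numbered $0,\ldots,L-1$. A
\textit{configuration} is a vector of $K$ nonnegative integers with sum $U$.
Each step is a set of gates on disjoint pairs of adjacent piles. A pile without
a gate keeps its contents. A gate acts on the contents $(x,y)$ of its piles in
one of three ways.
\begin{itemize}
\item $\SWAP$ replaces them by $(y,x)$.
\item $\EQUAL$ leaves them unchanged, but can be passed only if $x=y$.
\item $\MIX$ replaces them by any two nonnegative integers with sum $x+y$.
\end{itemize}
The circuit comes with a start configuration $X^0$ and an end configuration
$X^L$. It is \textit{solvable} if there are configurations $X^1,\ldots,X^{L-1}$
such that each step $s$ can turn $X^s$ into $X^{s+1}$.

We describe step $s$ by two sets $P_s$ and $Q_s$ of arcs $(i,j)$, all with
$|i-j|\le1$. A pile $i$ without a gate puts $(i,i)$ in both sets. For a gate on
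piles $i$ and $i+1$, call the arcs $(i,i)$ and $(i+1,i+1)$ \textit{straight},
and the arcs $(i,i+1)$ and $(i+1,i)$ \textit{crossing}. The gate contributes the
following arcs.
\begin{center}
\begin{tabular}{c|ccc}
 & $\SWAP$ & $\EQUAL$ & $\MIX$\\ \hline
$P_s$ & crossing & straight & all four\\
$Q_s$ & crossing & crossing & all four
\end{tabular}
\end{center}
A \textit{flow from $X$ to $X'$} on a set of arcs gives the arcs nonnegative
integer values, with total $X_i$ on the arcs leaving $i$ and total $X'_j$ on the
arcs entering $j$. Inspecting the three gates shows:
\begin{equation}
\label{eq:flow}
\mbox{step $s$ can turn $X$ into $X'$}\iff
\mbox{each of $P_s$ and $Q_s$ carries a flow from $X$ to $X'$.}
\end{equation}

\paragraph{The Construction.}
We first give the cameras and targets integer \textit{values}, and place them in
the plane afterwards. Let $W=100K$. A camera has a \textit{level}
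$s\in\{0,\ldots,L\}$, a pile $i$, and a \textit{digit} $u\in\{0,1,2,3\}$. We say
that it belongs to the \textit{cell} $(s,i)$. Its value is
\[ 2^s(W+10i+u). \]
It is a left camera if $s$ is even and a right camera if $s$ is odd.

For each step $s$, each arc $(i,j)$ of $P_s$ gets $U$ targets, called
$P$-targets, and each arc $(i,j)$ of $Q_s$ gets $U$ targets, called $Q$-targets.
Their value is
\[ 2^s\bigl(3W+10(i+2j)+w\bigr), \]
where $w=2$ for $P$-targets and $w=7$ for $Q$-targets. The number $n$ of targets
lies between $2KLU$ and $4KLU$.

Take a camera of cell $(s,i)$ with digit $u$ and a camera of cell $(s+1,j)$ with
digit $v$. Their values add up to the value of such a target exactly when
$u+2v=w$. This equation has two solutions $(u,v)$, which we name as follows.
\begin{center}
\begin{tabular}{c|cc}
 & off & on\\ \hline
$P$-target & $(0,1)$ & $(2,0)$\\
$Q$-target & $(3,2)$ & $(1,3)$
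\end{tabular}
\end{center}
For each target we create the two cameras that it would use if it were off. This
gives $n$ left and $n$ right cameras. We then alter some digits on the first and
last levels. The numbers of cameras with digits $(0,1,2,3)$ are changed by
\begin{equation}
\label{eq:boundary}
X^0_i\cdot(-1,1,1,-1)\ \mbox{ in cell }(0,i),\qquad
X^L_i\cdot(1,-1,-1,1)\ \mbox{ in cell }(L,i).
\end{equation}
This is possible because every pile has an outgoing and an incoming arc in every
$P_s$ and $Q_s$. Hence cell $(0,i)$ had at least $U$ cameras with each of the
digits $0$ and $3$, and cell $(L,i)$ had at least $U$ with each of the digits
$1$ and $2$. The changes preserve the number of cameras and the sum of digits in
every cell. In particular,
\begin{equation}
\label{eq:total}
\mbox{the total value of the cameras equals the total value of the targets.}
\end{equation}

\paragraph{Correctness.}
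In an assignment, let $c$ denote the value of a target and $a,b$ the values of
its cameras. The assignment is \textit{tight} if $a+b=c$ for all targets, and
\textit{nearly tight} if $a+b\ge(1-\frac1{4W})c$ for all targets. It is
\textit{regular} if every target on an arc $(i,j)$ of step $s$ takes its cameras
from the cells $(s,i)$ and $(s+1,j)$ and is either on or off. Regular
assignments are tight.

\begin{lemma}
\label{lem:regular}
A regular assignment exists if and only if the circuit is solvable.
\end{lemma}
\begin{proof}
Declare each target on or off, and fix a cell $(s,i)$. Let $p^+$ and $q^+$ count
the $P$-targets and $Q$-targets that are on among those of step $s$ whose arc
leaves $i$. Let $p^-$ and $q^-$ be the same counts for the targets of step $s-1$
whose arc enters $i$. Compared with all targets being off, the demand for the
digits $(0,1,2,3)$ in this cell changes by
\[ (\,p^--p^+,\ \ q^+-p^-,\ \ p^+-q^-,\ \ q^--q^+\,). \]
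The declaration gives an assignment exactly when demand equals supply in every
cell. For $0<s<L$ this says that $p^-=q^-=p^+=q^+$, and we call the common value
$X^s_i$. By (\ref{eq:boundary}), it says $p^+=q^+=X^0_i$ for $s=0$ and
$p^-=q^-=X^L_i$ for $s=L$.

So in a regular assignment the numbers of targets that are on form flows from
$X^s$ to $X^{s+1}$, on both $P_s$ and $Q_s$. By (\ref{eq:flow}) the circuit is
solvable. Conversely, a solution of the circuit gives such flows. No arc carries
more than $U$, so we can turn on that many of its targets.
\end{proof}

\begin{lemma}
\label{lem:rigid}
Every nearly tight assignment is regular.
\end{lemma}
\begin{proof}
We fix the levels first and the piles second. In units of $2^sW$, a camera of
level $s$ has value in $[1,1.13]$, and a target of step $s$ has value in
$[3,3.37]$.

Consider a target of step $s$ with $a+b\le c$. In these units $a+b$ lies in
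$[2.9,3.37]$, so neither camera has level above $s+1$. The two levels have
different parity. Unless they are $s$ and $s+1$, the sum is therefore at most
$1.13\,(2+\frac14)<2.9$. So the levels are $s$ and $s+1$, and $c-a-b$ is a
nonnegative multiple of $2^s$. It is at most $c/(4W)<2^s$, and hence it is zero.

Thus no target has $a+b<c$. By (\ref{eq:total}), all targets have $a+b=c$, and
the previous paragraph applies to all of them.

Now let a target on the arc $(i,j)$ of step $s$ use the cells $(s,i')$ and
$(s+1,j')$, with digits $u$ and $v$. Then
\[ 10(i'+2j')+u+2v=10(i+2j)+w. \]
Since $0\le u+2v\le9$, we get $u+2v=w$ and $(i',j')=(i+2z,j-z)$ for some integer
$z$. As $|i-j|\le1$,
\begin{equation}
\label{eq:convex}
(i'^2+2j'^2)-(i^2+2j^2)=6z^2+4z(i-j)\ge 2z^2 .
\end{equation}
Give each camera of a cell $(s,i)$ the weight $2^si^2$. Summing over targets
according to the assignment, the total weight is $\sum 2^s(i'^2+2j'^2)$. Summing
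according to the way the cameras were created, it is $\sum 2^s(i^2+2j^2)$. By
(\ref{eq:convex}), every target has $z=0$.
\end{proof}

\paragraph{Placing the Points.}
Let $\eps_0=1/(20W)$ and $\Gamma=20n$. Number the left cameras, the right cameras
and the targets from $1$ to $n$. The $j$th camera of a side, if its value is
$a$, is placed on that side at distance $\Gamma a+j$ from $M$. These positions
are distinct, and $j\le\eps_0\Gamma a$ because $a\ge W$. Let $D$ be the largest
of these distances and let $H=2D/\eps_0$. The $j$th target, if its value is $c$,
is placed at $(j,Hc)$.

The angle subtended by a baseline at a target $(j,Z)$ is the integral of
$Z/(Z^2+(x-j)^2)$ over the baseline. Here $|x-j|\le2D\le\eps_0Z$. So the angle
lies between $1-\eps_0$ and $1$ times the reciprocal of the aspect ratio, and it
is at most $\eps_0$ for every pair of cameras. Under either measure, the quality
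of a target in an assignment is therefore between $1-\eps_0$ and $1+\eps_0$ times
\[ \frac{\Gamma}{H}\cdot\frac{a+b}{c}. \]

If the circuit is solvable, Lemma \ref{lem:regular} gives
$\OPT\ge(1-\eps_0)\Gamma/H$. In a $(1-\eps_0)$-approximation every target then has
\[ \frac{a+b}{c}\ge\frac{(1-\eps_0)^2}{1+\eps_0}\ge1-3\eps_0\ge1-\frac1{4W}, \]
so the assignment is nearly tight. If the circuit is not solvable, then by Lemmas
\ref{lem:regular} and \ref{lem:rigid} no assignment is nearly tight. Finally,
all values are $O(K2^L)$, and $H=O(nK^22^L)$. We have proved the following.

\begin{theorem}
\label{thm:embed}
From a token circuit with $K$ piles, $L$ steps and $U$ tokens one can construct,
in time polynomial in $KLU$, an instance with $2KLU\le n\le4KLU$ targets, integer
coordinates of absolute value $O(nK^34^L)$, and only acute tracking angles. Under
either measure, given any $(1-\eps)$-approximation with $\eps\le1/(2000K)$, one
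can decide in polynomial time whether the circuit is solvable.
\end{theorem}

\section{Bounding the Running Time from Below}
\label{sec:lower}
It is convenient to program token circuits in a small language. A
\textit{program} has registers that hold nonnegative integers, initially $0$. It
is a sequence of instructions of two kinds, with no loops or branches.
\begin{itemize}
\item \texttt{guess} $X$ puts an arbitrary nonnegative integer in register $X$.
\item \texttt{test} $X_1+X_2=X_3$ checks an equation. Each operand is a register
or one of the constants $0$ and $1$.
\end{itemize}
A run is \textit{accepting} if all its tests succeed, and \textit{$N$-bounded}
if no register ever exceeds $N$.

The number of steps of a circuit controls the size of the coordinates in Theorem
\ref{thm:embed}, so we want to keep it small. We use the classical device of
guessing intermediate states and checking the pieces of a computation side by
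side \cite{n70}.

\begin{lemma}
\label{lem:compile}
Suppose that a program with $r$ registers is cut into $g$ consecutive blocks,
each of which has at most $\lambda$ instructions and mentions $O(1)$ registers.
Given integers $N,h\ge1$, one can construct a token circuit with
\[ K=O(r+h),\qquad L=O\bigl(\lceil g/h\rceil(\lambda+K^2)\bigr),\qquad
   N\le U\le KN, \]
in time polynomial in $KLU$. The circuit is solvable if the program has an
$N$-bounded accepting run, and is not solvable if the program has no accepting run.
\end{lemma}
\begin{proof}
A gate can be applied to two piles at distance $d$ in $O(d)$ steps: swap one of
them next to the other, apply the gate, and swap it back. This involves only the
two piles and those between them.

A \textit{bank} with $v$ registers consists of $v+5$ consecutive piles holding
$(v+3)N$ tokens. There is a pile for each register, two piles $\mathbf0$ and
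$\mathbf1$ for the constants, two scratch piles $S$ and $S'$, and a reservoir
$R$. At the start, $\mathbf1$ has one token and $R$ has the rest. We implement
\texttt{guess} $X$ by $\MIX(R,X)$, and \texttt{test} $X_1+X_2=X_3$ by
\begin{gather*}
\MIX(R,S),\quad \EQUAL(S,X_1),\quad \MIX(R,S'),\quad \EQUAL(S',X_2),\\
\MIX(S,S'),\quad \EQUAL(S',\mathbf0),\quad \EQUAL(S,X_3).
\end{gather*}
These seven gates change no register or constant, and can be passed only if the
equation holds. An $N$-bounded accepting run needs at most $(v+2)N+1$ tokens
outside $R$ at any time, so the bank has enough tokens to follow it. An
instruction takes $O(v)$ steps, and different banks can work simultaneously.

We use one \textit{master} bank with $r$ registers and $h$ \textit{worker} banks
with $O(1)$ registers each. The blocks are processed in rounds of at most $h$
consecutive blocks. In a round, worker $j$ guesses initial values for the
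registers of the $j$th block, saves copies of them, and runs the block. (A copy
$X'$ of $X$ is made by \texttt{guess} $X'$ and \texttt{test} $X+0=X'$.) The
workers do this simultaneously, in $O(\lambda)$ steps.

The master then visits the workers of the round in order. With $\EQUAL$ gates it
checks that the saved copies agree with its own registers. It then guesses those
registers anew, and checks that they agree with the worker's final values. The
visits take $O(hK)=O(K^2)$ steps in all. By induction, after each visit the
master holds the result of an accepting run of the blocks so far. Every
$N$-bounded accepting run can be followed in this way.

Last, we mix every other pile of each bank with the reservoir of that bank, in
$O(K^2)$ steps. The end configuration has all the tokens of each bank in its
reservoir.
\end{proof}

\paragraph{A Program for 3SAT.}
Fix an integer $k$, and take a formula with $m$ clauses of three literals each,
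where $m$ is sufficiently large in terms of $k$. Constants in the $O$-notation
below do not depend on $k$. Let $\ell=\lceil3m/k\rceil$ and $N=2^\ell$.

Each of the following operations takes $O(1)$ instructions, and together they
need $O(1)$ auxiliary registers.
\begin{itemize}
\item To set $X\leftarrow X_1+X_2$: guess $V$, test $X_1+X_2=V$, guess $X$, and
test $V+0=X$.
\item To guess a bit $B$ and its complement $B'$: guess both and test $B+B'=1$.
\item To push a bit $B$ onto $X$: set $X\leftarrow X+X$ and then
$X\leftarrow X+B$.
\item To pop a bit from $X$: guess a bit $B$ and a number $Y$, set
$Y'\leftarrow Y+Y$, test $Y'+B=X$, and set $X\leftarrow Y+0$.
\end{itemize}
We keep three stacks of at most $3m$ bits each. A stack is stored in $k$
registers, each responsible for $\ell$ consecutive positions. The heights of the
stacks will not depend on the guesses, so we know in advance which register each
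push or pop must address. The program has three phases.
\begin{enumerate}
\item For each variable, guess its truth value. For each of its occurrences,
push the value of that literal onto the first stack.
\item Radix sort the bits by the number of the clause they come from. For each
binary digit of that number, starting with the least significant, pop every bit
of the first stack and push it onto the second or third stack according to the
digit. Then move the second stack, and after it the third, back to the first.
Each group is reversed twice, so the pass is stable. All these moves are
determined by the formula.
\item Pop the bits three at a time. For each triple, compute its sum $X$, guess
$Y$, and test $Y+1=X$.
\end{enumerate}
The program has $O(k)$ registers and $O(m\log m)$ instructions. It has an
$N$-bounded accepting run if the formula is satisfiable, and no accepting run
otherwise.

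Cut it into blocks of $\lambda=\lceil\gamma\ell\rceil$ instructions (the last may
be shorter), where $0<\gamma\le1$ is an absolute constant chosen below. On each
stack a block accesses at most $\ell$ consecutive positions, and hence at most two
registers. So Lemma \ref{lem:compile} applies, with $g=O(k\log m)$. We use it with
$h=k$ or $h=g$, and then apply Theorem \ref{thm:embed}. In both cases $n\ge N$,
and $|I|$ is at most $N$ times a polynomial in $m$. For large $m$ we thus have
\begin{equation}
\label{eq:size}
2^{\ell}\le n\le|I|\le2^{4m/k},\qquad \log\log n\ge\tfrac12\log m .
\end{equation}
Constructing the instance and interpreting the answer take time $|I|^{C_0}$ for
an absolute constant $C_0$. This is at most $2^{\delta m}$ once $k\ge4C_0/\delta$.

\paragraph{Fixed Accuracy.}
Take $h=k$. Then $2000K\le C_1k$ for an absolute constant $C_1$. Also
$L=O(\ell\log m)=O(\log n\log\log n)$, so the coordinates are
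$n^{O(\log\log n)}$.

Given a small fixed $\eps$, put $k=\lfloor1/(C_1\eps)\rfloor$. Then
$\eps\le1/(2000K)$, $1/\eps\le2C_1k$ and $k\ge4C_0/\delta$. By (\ref{eq:size}), a
$(1-\eps)$-approximation algorithm with running time $O(|I|^{c_0/\eps})$ takes
time $O(2^{8c_0C_1m})$ on our instance. For $c_0\le\delta/(8C_1)$ this
contradicts ETH.

\paragraph{Small Coordinates.}
Take $h=g$. Then $2000K\le C_2k\log m$ for an absolute constant $C_2$, and there
is only one round. So $L=O(\lambda+K^2)$, with a constant that does not depend on
$\gamma$. We choose $\gamma$ so that $L\le\ell/4$ for large $m$. Then
$4^L\le\sqrt n$, and the coordinates are $O(n^{3/2}K^3)$, which is at most $n^2$
for large $m$.

Put $\eps=1/\lceil C_2k\log m\rceil$, so that $1/(\eps\log\log n)\le3C_2k$.
Suppose that a scheme runs in time $f(\eps)|I|^{d+c_0/(\eps\log\log n)}$, where
$d$ is a constant and $f(\eps)=2^{2^{o(1/\eps)}}$. Since $k$ is fixed,
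$f(\eps)=2^{m^{o(1)}}$. By (\ref{eq:size}), the time on our instance is at most
\[ 2^{\,m^{o(1)}+4dm/k+12c_0C_2m}. \]
For $c_0\le\delta/(36C_2)$ and $k\ge12\max\{d,C_0\}/\delta$ this contradicts ETH.

\paragraph{A Program for Clique.}
Given a simple graph on the vertices $1,\ldots,N$, guess $X_1,\ldots,X_k$. For
each $i<j$, check as follows that $X_i$ and $X_j$ are adjacent. Set three
registers $Y_0,Y_1,Y_2$ to zero. For each ordered pair $(u,v)$ of adjacent
vertices, guess a bit, and add it once to $Y_0$, $u$ times to $Y_1$, and $v$ times
to $Y_2$. Then test that $Y_0=1$, $Y_1=X_i$ and $Y_2=X_j$.

This program has polynomial length and $k+O(1)$ registers. It has an $N$-bounded
accepting run if there is a $k$-clique, and no accepting run otherwise. Apply
Lemma \ref{lem:compile} with $\lambda=h=1$, and then Theorem \ref{thm:embed}. We
get an instance of polynomial size on which an accuracy $\eps=\Theta(1/k)$ decides
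$k$-Clique. An EPTAS would therefore imply $\mathrm{FPT}=\mathrm{W}[1]$.

This completes the proof of the lower bounds.

\begin{theorem}
\label{thm:lower}
The following hold for MINMAXRATIO and for MAXMINANGLE, even on instances in which
every pair of cameras subtends an acute angle at every target.
\begin{enumerate}
\item[(a)] Under ETH there is a $c_0>0$ such that, for every sufficiently small
fixed $\eps>0$, no algorithm finds a $(1-\eps)$-approximation in time
$O(|I|^{c_0/\eps})$. This holds for integer coordinates of absolute value
$n^{O(\log\log n)}$.
\item[(b)] Under ETH there is a $c_0>0$ such that no approximation scheme for
integer coordinates in $[-n^2,n^2]$ runs in time
$2^{2^{o(1/\eps)}}\,|I|^{O(1)+c_0/(\eps\log\log n)}$.
\item[(c)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, no approximation scheme for
unrestricted coordinates runs in time $f(\eps)|I|^{O(1)}$ with $f$ computable.
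\end{enumerate}
\end{theorem}

\section{Maximizing the Minimum Quality}
\label{sec:upper}
We now give an algorithm that matches Theorem \ref{thm:lower}(a). It treats both
measures together. Let $0<\eps<1$, and let $\eta=2^{-p}$ be the largest power of
two that is at most $\eps/160$.

Fix a desired quality $\theta>0$, with $\theta<\pi$ in the case of angles. The
\textit{scale} of a target $t$ is the unique $\kappa_t>0$ with
$q_t(\kappa_t,\kappa_t)=\theta$. The next lemma says that a target can be very
sensitive to the position of a camera only when the camera's distance from $M$ is
close to the scale of the target. It is proved in Appendix \ref{app:geo}.

\begin{lemma}
\label{lem:geo}
If $x,y>0$ and $q_t(x,y)=\theta$, then
\[ \bigl(x\,\alpha_t'(x)\bigr)^2\,\sinh\bigl|\ln(x/\kappa_t)\bigr|\le6\theta^2 . \]
The same bound holds with $y$ and $\beta_t$ in place of $x$ and $\alpha_t$.
\end{lemma}

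We write distances as $x=3^s$, and put $\sigma_t=\log_3\kappa_t$. Since $\ln3>1$
and $\sqrt6\ln3<3$, at every $s\ne\sigma_t$ to which the lemma applies we have
\begin{equation}
\label{eq:deriv}
\frac{d}{ds}\,\alpha_t(3^s)\le\frac{3\theta}{\sqrt{\sinh|s-\sigma_t|}} .
\end{equation}
The right-hand side is integrable over the whole line, and we discretize according
to it. For integers $-p\le j\le p$, let $r_j=4^j$ if $j\le0$ and $r_j=2j+1$ if
$j\ge0$. For a real number $z$, define the \textit{net}
\[ G(z)=\bigcup_{j=-p}^{p}\{\,s\in2^j\eta\,\mathbb Z:\ |s-z|\le2r_j\,\}
   \ \subset\ \eta^2\mathbb Z . \]
Its properties are verified in Appendix \ref{app:net}.

\begin{lemma}
\label{lem:net}
(i) $|G(z)|=O(1/\eta)$.
(ii) For each $s\in\eta^2\mathbb Z$, the set $\{z:s\in G(z)\}$ is an interval that
contains $s$.
(iii) If $|z-\sigma|\le\eta^2$ and $J$ is an open interval disjoint from $G(z)$,
then $\int_J(\sinh|s-\sigma|)^{-1/2}\,ds\le6\eta$.
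\end{lemma}

\paragraph{Menus.}
Let $\tau=20\eta\theta$. Each target gets a \textit{menu} of options $(x,y)$. An
assignment \textit{meets} an option if the target's left camera is at distance at
least $x$ from $M$ and its right camera is at distance at least $y$.

We leave room for numerical error. A pair $(x,y)$ \textit{passes} if a fixed
numerical test accepts it, where the test accepts whenever
$q_t(x,y)\ge\theta-2\tau$ and rejects whenever $q_t(x,y)<\theta-3\tau$. Similarly,
we classify $t$ as \textit{one-sided} whenever $\min\{A_t,B_t\}<\tau$, and as
\textit{two-sided} whenever $\min\{A_t,B_t\}>2\tau$. In between, either answer is
allowed.

A one-sided target with $B_t\le2\tau$ has the single option $(x,0)$, where $x$ is
the smallest distance of a left camera for which this pair passes. Its menu is
empty if there is no such camera. The case $A_t\le2\tau$ is symmetric. For a
two-sided target we compute a rational $z_t$ with $|z_t-\sigma_t|\le\eta^2$. Its
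menu consists of all passing pairs whose coordinates lie in
$\{0\}\cup\{3^s:s\in G(z_t)\}$.

\paragraph{The Algorithm.}
There are $n^3$ triples of a target, a left camera and a right camera. For each
triple, of quality $v$ say, choose a rational $\theta$ between $(1-\eps/2)v$ and
$(1-\eps/4)v$ and build the menus. Then look for an assignment that meets an option
of every target. Return the assignment found for the largest $\theta$ that succeeds.

The search is exact. We first serve the one-sided targets, one at a time. On each
side, such a target gets the unused camera nearest to $M$ that is far enough for its
option. Nothing is lost by this. If a solution gives that camera to another target,
we can exchange the two cameras, and the other target receives one that is farther out.

Let $S$ be the union of the nets $G(z_t)$ of the remaining targets. Sorting demands
and cameras shows that a choice of options can be met exactly when, on each side
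and for each $s\in S$,
\begin{equation}
\label{eq:hall}
\#\{\mbox{demands of at least }3^s\}\le
\#\{\mbox{remaining cameras at distance at least }3^s\}.
\end{equation}
We find such a choice by dynamic programming. Each $s\in S$ is an event at time
$s$, and each remaining target $t$ is an event at time $z_t$. We process the events
in decreasing order of time, breaking ties arbitrarily. For each side, a state
records the total number of cameras reserved so far and a \textit{balance} for each
$s\in S$. All these numbers start at zero.
\begin{enumerate}
\item At event $s$, reserve on each side any number of cameras, and add this number
to the total and to the balance of $s$. The new total may not exceed the right-hand
side of (\ref{eq:hall}).
\item At event $t$, choose an option from its menu. For each nonzero coordinate
$3^s$, subtract one from the balance of $s$ on that side.
\item Say that $s$ is \textit{involved} in event $s$ and in the events $t$ with
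$s\in G(z_t)$. After the last event involving $s$, discard the states in which a
balance of $s$ is nonzero.
\end{enumerate}
A sequence of choices survives exactly when the number reserved at each $s$ equals
the number of demands $3^s$ and (\ref{eq:hall}) holds. So the search is correct.

\paragraph{Running Time.}
Suppose that a balance of $s$ is nonzero after an event at time $z$. Then $s$ is
involved in an event at a time at least $z$, and in one at a time at most $z$. By
Lemma \ref{lem:net}(ii), $s\in G(z)$. All totals and balances lie in $[-n,n]$. By
Lemma \ref{lem:net}(i), the number of states at any moment is therefore at most
\[ (2n+1)^{2|G(z)|+2}=n^{O(1/\eps)} . \]
The numbers of events, of choices per event, and of values $\theta$ are polynomial
in $n/\eps$.

The numerical work takes time polynomial in $|I|$ and $1/\eps$. Indeed,
$\kappa_t=\theta Z_t/2$ for ratios, and
$\kappa_t=\sqrt{|tM|^2+Z_t^2\cot^2\theta}-Z_t\cot\theta$ for angles. The menus
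require only the evaluation of elementary functions to polynomially many bits. A
camera distance can be compared with $3^s$ exactly, by raising both to the power
$\eta^{-2}$.

\paragraph{Approximation Factor.}
We show that rounding to the menus preserves every sufficiently good assignment.

\begin{lemma}
\label{lem:menu}
Suppose that a left and a right camera, at distances $a$ and $b$ from $M$, satisfy
$q_t(a,b)\ge\theta+2\tau$. Then the menu of $t$ has an option $(x,y)$ with $x\le a$
and $y\le b$.
\end{lemma}
\begin{proof}
If $t$ is one-sided, say with $B_t\le2\tau$, then $\alpha_t(a)\ge\theta$. So
$(a,0)$ passes, and the claim follows.

Let $t$ be two-sided, so that $A_t,B_t\ge\tau$. Put
$\alpha^*=\min\{\alpha_t(a),\theta\}$. We look for an allowed coordinate $x\le a$
with $\alpha_t(x)\ge\alpha^*-\tau$. If $\alpha^*\le\tau$, take $x=0$. Otherwise
consider the open interval
\[ J=\{\,s:\ \alpha^*-\tau<\alpha_t(3^s)<\alpha^*\,\}. \]
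For $s\in J$ we have
\[ 0<\theta-\alpha_t(3^s)<\theta-\alpha^*+\tau\le B_t . \]
The last inequality is $\tau\le B_t$ if $\alpha^*=\theta$, and otherwise it follows
from $\theta-\alpha_t(a)+2\tau\le\beta_t(b)$. Hence some $y>0$ has
$q_t(3^s,y)=\theta$, and (\ref{eq:deriv}) holds on $J\setminus\{\sigma_t\}$. If $J$
were disjoint from $G(z_t)$, then integrating (\ref{eq:deriv}) and using Lemma
\ref{lem:net}(iii) would give $\tau\le18\eta\theta$, which is false. So we can take
$x=3^s$ with $s\in J\cap G(z_t)$.

In the same way we find an allowed $y\le b$ with $\beta_t(y)\ge\beta^*-\tau$, where
$\beta^*=\min\{\beta_t(b),\theta\}$. Since $\alpha^*+\beta^*\ge\theta$, we have
$q_t(x,y)\ge\theta-2\tau$, and the pair passes.
\end{proof}

One of the triples tried has $v=\OPT$. For its value of $\theta$ we have
$2\tau\le\eps v/4$, and so $\OPT\ge\theta+2\tau$. By Lemma \ref{lem:menu}, an optimal
assignment meets an option of every target, and the search succeeds. The largest
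successful $\theta$ is thus at least $(1-\eps/2)\OPT$. In the assignment returned,
every quality is at least
\[ \theta-3\tau=(1-60\eta)\theta\ge(1-3\eps/8)(1-\eps/2)\OPT\ge(1-\eps)\OPT . \]

\begin{theorem}
\label{thm:upper}
For every $0<\eps<1$, a $(1-\eps)$-approximation for MINMAXRATIO or MAXMINANGLE can
be computed deterministically in time $n^{O(1/\eps)}|I|^{O(1)}$. No bound on the
tracking angles is needed.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{blppr25}
M.~Bria\'nski, A.~Lassota, K.~Pek\'arkov\'a, M.~Pilipczuk, and J.~Reuter.
\newblock On integer programs that look like paths.
\newblock arXiv:2510.22430, 2025.

\bibitem{ct97}
M.~Cesati and L.~Trevisan.
\newblock On the efficiency of polynomial time approximation schemes.
\newblock {\em Information Processing Letters}, 64(4):165--171, 1997.

\bibitem{df95}
R.~G. Downey and M.~R. Fellows.
\newblock Fixed-parameter tractability and completeness II: On completeness for W[1].
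\newblock {\em Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{fprs16}
F.~V. Fomin, F.~Panolan, M.~S. Ramanujan, and S.~Saurabh.
\newblock On the optimality of pseudo-polynomial algorithms for integer programming.
\newblock arXiv:1607.05342, 2016.

\bibitem{gmsvw08}
B.~Gfeller, M.~Mihal\'ak, S.~Suri, E.~Vicari, and P.~Widmayer.
\newblock Angle optimization in target tracking.
\newblock In {\em SWAT}, LNCS 5124, pages 65--76, 2008.

\bibitem{gkkv09}
M.~Gibson, G.~Kanade, E.~Krohn, and K.~Varadarajan.
\newblock Quasi-polynomial time approximation schemes for target tracking.
\newblock arXiv:0907.1080, 2009.

\bibitem{gpsw16}
D.~Goossens, S.~Polyakovskiy, F.~C.~R. Spieksma, and G.~J. Woeginger.
\newblock The focus of attention problem.
\newblock {\em Algorithmica}, 74(2):559--573, 2016. Preliminary version in SODA 2010.

\bibitem{hs88}
D.~S. Hochbaum and D.~B. Shmoys.
\newblock A polynomial approximation scheme for scheduling on uniform processors:
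Using the dual approximation approach.
\newblock {\em SIAM Journal on Computing}, 17(3):539--551, 1988.

\bibitem{ipz01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
\newblock Which problems have strongly exponential complexity?
\newblock {\em Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{ikst05}
V.~Isler, S.~Khanna, J.~R. Spletzer, and C.~J. Taylor.
\newblock Target tracking with distributed sensors: The focus of attention problem.
\newblock {\em Computer Vision and Image Understanding}, 100(1--2):225--247, 2005.

\bibitem{klo18}
M.~Kouteck\'y, A.~Levin, and S.~Onn.
\newblock A parameterized strongly polynomial algorithm for block structured integer
programs.
\newblock arXiv:1802.05859, 2018.

\bibitem{m07}
D.~Marx.
\newblock On the optimality of planar and geometric approximation schemes.
\newblock In {\em FOCS}, pages 338--348, 2007.

\bibitem{n70}
V.~A. Nepomnja\v{s}\v{c}i\u{\i}.
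\newblock Rudimentary predicates and Turing calculations.
\newblock {\em Soviet Mathematics Doklady}, 11:1462--1465, 1970.

\bibitem{s74}
S.~Sahni.
\newblock Computationally related problems.
\newblock {\em SIAM Journal on Computing}, 3(4):262--279, 1974.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:geo}}
\label{app:geo}
By symmetry it is enough to treat $x$. We drop the subscript $t$, and put
$\rho=x\alpha'(x)$ and $d=|\ln(x/\kappa)|$. Note that
$\sinh d=|x^2-\kappa^2|/(2\kappa x)$.

For ratios, $x+y=2\kappa=\theta Z$. So $\xi=x/\kappa$ lies in $(0,2)$, and
$\rho=\theta\xi/2$. Hence $\rho^2\sinh d=\theta^2\xi|\xi^2-1|/8\le\theta^2$.

For angles, let $\mu=\min\{\theta,A,B\}$. We prove that
\[ \rho\sinh d\le2\mu\qquad\mbox{and}\qquad\rho\le3\theta^2/\mu . \]
The lemma is the product of these two inequalities. Let $P$, $E$ and $F$ be the
points of $l$ at $-x$, $-\kappa$ and $\kappa$. Then $\rho=Zx/|tP|^2$.

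For the first inequality, computing the area of a triangle in two ways gives
$\sin\angle XtY=Z|XY|/(|tX||tY|)$ for all points $X,Y$ of $l$. Therefore
\[ \frac{\sin\angle PtE\,\cdot\,\sin\angle PtF}{\sin\angle EtF}
   =\frac{Z\,|x^2-\kappa^2|}{2\kappa\,|tP|^2}=\rho\sinh d . \]
Let $\phi=\angle PtE$, so that $\angle PtF=\theta\pm\phi$. Since
$q(x,y)=q(\kappa,\kappa)=\theta$, we have
\[ \phi=|\alpha(x)-\alpha(\kappa)|=|\beta(y)-\beta(\kappa)| , \]
and so $\phi\le\mu$. One of the angles $q(x,\kappa)$ and $q(\kappa,y)$ equals
$\theta+\phi$, so $\theta+\phi<\pi$. Thus $\phi\le\min\{\theta,\pi-\theta\}$, which
gives $\sin\phi\le\sin\theta$ and $\sin(\theta\pm\phi)\le2\sin\theta$. It follows that
$\rho\sinh d\le2\sin\phi\le2\mu$.

For the second inequality, write $\alpha=\alpha(x)\le\theta$. The triangle $tMP$ has
angles $\alpha$, $\pi-A$ and $A-\alpha$ at $t$, $M$ and $P$. So
$Z/|tP|=\sin(A-\alpha)$, and the sine rule gives $x/|tP|=\sin\alpha/\sin A$. Since
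$A+B=\pi$, we also have $\sin A\ge\frac2\pi\min\{A,B\}\ge\frac2\pi\mu$. Hence
\[ \rho=\frac{\sin\alpha\,\sin(A-\alpha)}{\sin A}
   \le\sin\alpha+\frac{\sin^2\alpha}{\sin A}
   \le\theta+\frac{\pi\theta^2}{2\mu}\le\frac{3\theta^2}{\mu}. \]

\section{Proof of Lemma \ref{lem:net}}
\label{app:net}
(i) The $j$th set in the union has at most $4r_j/(2^j\eta)+1$ points. The sum of
$r_j/2^j$ is at most $\sum_{j\le0}2^j+\sum_{j>0}(2j+1)2^{-j}=O(1)$, and there are
$2p+1=O(1/\eta)$ sets.

(ii) The set is a union of intervals centered at $s$, one for each $j$ with
$s\in2^j\eta\mathbb Z$. The index $j=-p$ always qualifies.

(iii) Since $r_j\ge\eta^2$, the net $G(z)$ contains every multiple of $2^j\eta$ within
distance $r_j$ of $\sigma$. The inequalities $\sinh r\ge r$ and
$\sinh(r+u)\ge e^u\sinh r$, valid for $r,u\ge0$, give $\sinh r_j\ge4^j$ for all $j$.

Cut the line at the points $\sigma\pm r_j$. This gives a central zone of length
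$2\eta^2$, two unbounded zones, and for each $-p<j\le p$ two zones \textit{of index
$j$}, at distances between $r_{j-1}$ and $r_j$ from $\sigma$. A zone of index $j$ has
length $\frac34 4^j$ if $j\le0$ and length $2$ if $j>0$. In both cases this exceeds
$2^j\eta$. So every bounded zone has a net point in its interior, and $J$ meets the
interiors of at most two zones.

The central zone contributes at most $2\int_0^{\eta^2}u^{-1/2}\,du=4\eta$ to the
integral. Inside a zone of index $j$, the interval $J$ has length at most $2^j\eta$ and
the integrand is at most $2^{1-j}$, so the contribution is at most $2\eta$. An unbounded
zone contributes at most $\int_0^\infty2^{-p}e^{-u/2}\,du=2\eta$. The total is at most
$6\eta$.

\end{document}
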